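\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\spn}{\operatorname{span}}

\title{Identifiability of time constants and exponents in generalized Hodgkin-Huxley models from a minimal number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walch and Eisenberg showed that a complete voltage clamp trace generically determines the time constants of a generalized Hodgkin-Huxley (HH) current, and conjectured that it determines the exponents for any number of gates. We prove the conjecture and find how many noise-free samples can replace the trace. We consider one isolated current with positive steady states, and compare an $n$-gate model with all models having at most $n$ gates. For real exponents, any $3n+2$ distinct sampling times determine the exponents, time constants and initial-to-steady-state ratios of almost every model. For $n\ge2$, no set of $3n+1$ times does so. For integer exponents and almost all kinetics, any $2n+3$ times suffice, $2n+2$ suffice if one time avoids a countable set, and $2n+1$ never suffice. For complete traces we describe the ambiguities at all parameter values: they are generated by the identity $(1+u)(1-u)=1-u^2$. Finally, the complete traces of a step and its reverse, both started at equilibrium, always determine the total exponent attached to each steady-state ratio other than $1$.
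\end{abstract}

\section{Introduction}

The model of Hodgkin and Huxley \cite{HH} describes an ionic conductance as a product of powers of gating variables, each relaxing toward a voltage-dependent steady state. The steady states and time constants are usually fitted to voltage clamp recordings \cite{Willms}, and the exponents are often interpreted as numbers of gates. Such fits are meaningful only if the data admit a single answer.

Walch and Eisenberg \cite{WE} studied this question for a current with $n$ types of gate. They showed that, when the current is known at all times, the time constants are identifiable for almost all parameter values. They obtained the exponents for $n=2$ by a Gr\"obner basis computation and conjectured the result for general $n$. A recording, however, consists of finitely many values at times set by the apparatus. Identifiability from a complete trace does not say how many values are needed, or whether a particular schedule, such as an equally spaced one, is adequate.

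Here we settle the conjecture by finding all pairs of models with the same trace (Theorem~\ref{th:trace}). Our main results then replace the trace by finitely many noise-free samples. Among models with at most $n$ gates and real exponents, every set of $3n+2$ times identifies almost every $n$-gate model, and for $n\ge2$ no smaller set does (Theorem~\ref{th:real}). With integer exponents the least sufficient number is $2n+2$, and every set of $2n+3$ times works (Theorem~\ref{th:int}). We also show how reversing the voltage step removes the ambiguity in the exponents (Theorem~\ref{th:reverse}).

\section{Methods}

\subsection{Generalized Hodgkin-Huxley models}

At a fixed voltage $V\ne E$, the current considered in \cite{WE} is
\[
I(t)=g(V-E)\,m_1^{p_1}\cdots m_n^{p_n},\qquad \frac{dm_i}{dt}=\frac{m_{i,\infty}-m_i}{\tau_i}.
\]
We take $g$, $p_i$, $\tau_i$, $m_{i,\infty}$ and $m_i(0)$ to be positive. (A gate that starts at zero is covered by moving the time origin to a later instant.) Setting $\lambda_i=1/\tau_i$ and $c_i=m_i(0)/m_{i,\infty}-1$ gives
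\begin{equation}\label{eq:trace}
I(t)=I_\infty\prod_{i=1}^n\bigl(1+c_ie^{-\lambda_it}\bigr)^{p_i},\qquad I_\infty=g(V-E)\prod_{i=1}^n m_{i,\infty}^{p_i}.
\end{equation}
The factors of $I_\infty$ cannot be separated \cite{Cs,WE}, so the most one can recover is $I_\infty$ and the triples $(p_i,c_i,\lambda_i)$ up to order.

We call $x=(c,\lambda)\in X=(-1,\infty)\times(0,\infty)$ a \emph{gate}. A gate with $c=0$ is constant and can be dropped, and equal gates can be merged by adding their exponents. A \emph{model} therefore consists of $I_\infty\neq0$ and finitely many distinct gates with $c\ne0$, each carrying a positive exponent. Two models are \emph{different} if their gates or exponents differ other than by reordering.

Csercsik and colleagues \cite{Cs} analyzed the two-gate case. The results of \cite{WE} that we strengthen are its Theorems 3.2 (time constants), 3.3 (two exponents) and 3.5 (the ratios $1+c_i$), all stated for complete traces. When every $c_i$ is positive, $I'/I$ is a sum of logistic functions, and uniqueness from a complete trace follows from Sussmann's theorem on neural networks \cite{Suss}. Gates with $c_i<0$ introduce real ambiguities, of the kind familiar from Ritt's factorization of exponential sums \cite{Ritt}.

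\subsection{Identifiability from sampled data}

\begin{definition}
A set of times \emph{identifies} a model within a class if no different model in the class has the same current at those times. In that case $I_\infty$ is determined too.
\end{definition}

General results on finite data rely on generic or specially chosen measurements. Sontag \cite{Sontag} showed that $2r+1$ generic experiments separate all distinguishable members of an analytic family with $r$ parameters; see \cite{Alberti,Grohs} for recent versions. A given point of an $r$-dimensional algebraic model is determined by $r+1$ generic measurements \cite{GGU}, and the case of $r$ predetermined experiments and one further experiment is studied in \cite{Pre}. Xia and Xu \cite{XX} construct particular finite sample sets for sigmoid networks. These results do not cover an arbitrary prescribed schedule.

Our approach adapts ideas from the study of secant varieties: Terracini's comparison of tangent spaces, the Hessian criterion of Chiantini and Ciliberto \cite{CC}, and degeneration to a piecewise linear limit, as in \cite{Draisma}. For integer exponents we use a matrix pencil, as in tensor decomposition \cite{LRA}. Our models are real and transcendental, so we give direct proofs.

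Fix times $0\le t_1<\dots<t_N$, and identify a function of $t$ with its vector of values. To remove $\log|I_\infty|$ we work in $Y=\R^N/\R(1,\dots,1)$. Its dual $Y^*$ consists of the vectors $a$ with $\sum a_j=0$. For a gate $x=(c,\lambda)$, put
\[
\varphi_x=\log(1+ce^{-\lambda t}),\qquad \sigma_x=\frac{ce^{-\lambda t}}{1+ce^{-\lambda t}},\qquad \omega_x=\sigma_x(1-\sigma_x).
\]
The data are then $\Phi=\sum_i p_i\varphi_{x_i}\in Y$. In the coordinates $(\log|c|,-\lambda)$, the first derivatives of $\varphi_x$ are $\sigma_x$ and $t\sigma_x$, and the Hessian of $x\mapsto a(\varphi_x)$ is
\[
H_x(a)=\begin{pmatrix}a(\omega_x)&a(t\omega_x)\\ a(t\omega_x)&a(t^2\omega_x)\end{pmatrix}.
\]
We write $\delta_x(a)=\det H_x(a)$ and define subspaces of $Y$ by
\[
T^2_x=\spn(\sigma_x,t\sigma_x),\qquad T^3_x=\spn(\varphi_x,\sigma_x,t\sigma_x).
\]
The image of $D\Phi$ is $\sum_iT^2_{x_i}$ when the exponents are held fixed, and $\sum_iT^3_{x_i}$ when they vary. A model is \emph{regular} if $D\Phi$ is invertible there.

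Besides Sard's theorem, we use two standard facts. First, a nonzero analytic function on a connected open set vanishes only on a null set. Second, a nonzero function $\sum_kP_k(t)e^{\mu_kt}$, with real polynomials $P_k$ and distinct real $\mu_k$, has at most $\sum_k(\deg P_k+1)-1$ real zeros \cite[Part V, Problem 75]{PS}.

\section{Results and Discussion}

\subsection{Identifiability from a complete trace}

For $0<\gamma<1$ we have
\begin{equation}\label{eq:double}
(1+\gamma e^{-\lambda t})(1-\gamma e^{-\lambda t})=1-\gamma^2e^{-2\lambda t}.
\end{equation}
Call $(\gamma,\lambda)$ and $(-\gamma,\lambda)$ a \emph{mirror pair}. A \emph{doubling move} subtracts the same real number from the exponents of a mirror pair and adds it to the exponent of $(-\gamma^2,2\lambda)$. Absent gates have exponent zero, and no exponent may become negative. Call two gates \emph{related} if $\lambda'=2^k\lambda$ and $|c'|=|c|^{2^k}$ for some $k\in\mathbb Z$. This is an equivalence relation.

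\begin{theorem}\label{th:trace}
Consider models with positive real exponents and any number of gates.
\begin{enumerate}
\item[(i)] Each trace comes from exactly one model with no mirror pair.
\item[(ii)] Two models have the same current on a time interval if and only if they have the same $I_\infty$ and are connected by finitely many doubling moves.
\item[(iii)] If no two gates of an $n$-gate model are related, then no different model with at most $n$ gates has the same trace.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:double}, moves preserve the trace. Given a model, go through its gates with $c>0$ in order of increasing $\lambda$. Whenever the mirror gate is present, subtract the smaller of the two exponents by a move. Such a move creates only a gate with $c<0$ and twice the rate, so a pair already removed cannot reappear. We end with a model that has no mirror pair.

Suppose two models without mirror pairs agree on an interval. By analyticity they agree for all $t\ge0$, so they have the same $I_\infty$. Let $w(c,\lambda)$ be the difference of their exponents at $(c,\lambda)$, and suppose $w\not\equiv0$. For large $t$,
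\[
0=\sum_{(c,\lambda)}w(c,\lambda)\sum_{m\ge1}\frac{(-1)^{m-1}}{m}\,c^me^{-m\lambda t}.
\]
This is an absolutely convergent series with a discrete set of rates, so the total coefficient of each exponential is zero.

Let $\lambda_0$ be the least rate in the support of $w$. For $\lambda>\lambda_0$, the number $m\lambda_0/\lambda$ is an integer for at most one prime $m$, since otherwise $\lambda_0/\lambda$ would be an integer. Hence $\sum_cw(c,\lambda_0)c^m=0$ for all large primes $m$. Let $\gamma$ be the largest $|c|$ with $w(c,\lambda_0)\neq0$. Dividing by $\gamma^m$ and letting $m\to\infty$ gives $w(\gamma,\lambda_0)=w(-\gamma,\lambda_0)$, and this value is nonzero by the choice of $\gamma$. One of the models thus contains both gates, a contradiction. This proves (i), and (ii) follows because moves are reversible.

For (iii), the three gates in a move are related, so moves do not change which equivalence classes are occupied. A model with the same trace therefore occupies $n$ classes. If it has at most $n$ gates, it has one in each class and so has no mirror pair. Now apply (i).
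\end{proof}

The hypothesis of (iii) holds whenever no ratio $\tau_i/\tau_j$ with $i\ne j$ is an integer power of $2$. The exponents are thus identifiable for every $n$, as conjectured in \cite{WE}. The bound on the number of gates is needed, since any gate with $c<0$ can be split using \eqref{eq:double}.

\subsection{Identifiability from finitely many samples}

\subsubsection{Tangent spaces at arbitrary sampling times}

We begin by comparing two single gates.

\begin{lemma}\label{lem:two}
Let $x=(c,\lambda)$ and $y=(c',\lambda')$ be distinct gates with $cc'\ne0$.
\begin{enumerate}
\item[(a)] If $N\ge4$, then $\varphi_x$ and $\varphi_y$ are linearly independent in $Y$.
\item[(b)] If $N\ge7$, then $T^2_x\cap T^2_y=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A=1/\sigma_x=1+e^{\lambda t}/c$ and $B=1/\sigma_y=1+e^{\lambda't}/c'$.

(a) Since $\varphi_x$ is strictly monotone, it is nonzero in $Y$. If $\varphi_y=\alpha\varphi_x$ in $Y$, then by Rolle's theorem $\alpha\lambda B-\lambda'A$ has three zeros. It involves at most three exponentials, so it vanishes identically. This forces $\lambda=\lambda'$, $\alpha=1$ and $c=c'$.

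(b) Suppose $\ell\sigma_x-\ell'\sigma_y=\kappa$ at seven times, where $\ell,\ell'$ are polynomials of degree at most one and $\kappa$ is constant. Then $\ell B-\ell'A-\kappa AB$ has seven zeros. The zero bound allows only six, so it vanishes identically. The coefficient of $e^{(\lambda+\lambda')t}$ gives $\kappa=0$, and the polynomial term gives $\ell=\ell'$. Thus $\ell(B-A)\equiv0$, and $\ell=0$.
\end{proof}

The next lemma is where the arbitrariness of the times is handled. The idea is that a very fast gate accounts for the earliest samples and has no effect on the others.

\begin{lemma}\label{lem:generic}
Let $k\in\{2,3\}$. For every choice of times and almost every $(x_1,\dots,x_n)\in X^n$, the following hold.
\begin{enumerate}
\item[(a)] If $N=kn+1$, then $\sum_iT^k_{x_i}=Y$.
\item[(b)] If $N=kn+2$, then $\sum_iT^k_{x_i}$ has dimension $kn$, and a nonzero $a\in Y^*$ annihilating it has $\delta_{x_i}(a)\ne0$ for all $i$.
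\item[(c)] If $N=2n+3$ and $n\ge2$, then $\sum_iT^2_{x_i}$ has dimension $2n$. On the plane in $Y^*$ annihilating it, the quadratic forms $\delta_{x_i}$ have pairwise nonzero resultants.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Reduction to one example.} Let $G$ be the matrix whose columns are the constant vector and the $kn$ generators of the $T^k_{x_i}$. It is analytic on the connected set $X^n$. Part (a) says that $\det G\ne0$. Part (b) says that $\delta_{x_i}(a)\ne0$ for the functional $a=\det[G,\cdot\,]$. For (c), take $a=\det[G,v,\cdot\,]$ and $b=\det[G,v',\cdot\,]$, where the fixed vectors $v,v'$ complete $G$ to a basis at the example constructed below. Consider the resultant of $\delta_{x_1}(\alpha a+\beta b)$ and $\delta_{x_2}(\alpha a+\beta b)$ as forms in $(\alpha,\beta)$. Where it is nonzero, $a$ and $b$ are independent, so $G$ has full rank and $a,b$ span the annihilator.

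All these quantities are analytic, and the statements are symmetric in the gates. It therefore suffices to find one example for each part, treating one index in (b) and one pair of indices in (c).

\emph{Fast gates.} Let $e_j$ denote the coordinate vectors, and let $\lambda\to\infty$. For $k=2$ take $x=(e^{\lambda t_1},\lambda)$. Then
\[
\sigma_x\to\tfrac12e_1,\qquad (t-t_1)\sigma_x/\sigma_x(t_2)\to(t_2-t_1)e_2.
\]
For $k=3$ take $x=(e^{\lambda t_3},\lambda)$. Then
\begin{gather*}
\sigma_x\to e_1+e_2+\tfrac12e_3,\qquad (t_3-t)\sigma_x\to(t_3-t_1)e_1+(t_3-t_2)e_2,\\
\varphi_x-\lambda(t_3-t)\sigma_x\to(\log2)\,e_3.
\end{gather*}
In both cases a basis of $T^k_x$ converges to a basis of $\spn(e_1,\dots,e_k)$. Consequently:
\begin{itemize}
\item[$(*)$] Suppose the generators belonging to some gates are independent modulo constants at the times $t_{k+1},\dots,t_N$. After a sufficiently fast gate is added, all the generators are independent modulo constants at $t_1,\dots,t_N$. As $\lambda\to\infty$, their annihilator converges to the annihilator for the shorter list of times, extended by zeros.
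\end{itemize}
Induction from $n=0$ now proves (a).

\emph{Part (b).} By $(*)$ and continuity, a condition $\delta_{x_n}(a)\ne0$ survives the addition of a fast gate. So we may assume $n=1$. Take $x=(1,\lambda)$, put $z=-\lambda t$, and let $\lambda\to0$. Represent each vector of values by its interpolating polynomial in $z$ of degree less than $N$. These polynomials converge to the Taylor polynomials, which are read from
\[
\varphi=\log2+\frac z2+\frac{z^2}8-\frac{z^4}{192}+\cdots,\quad
\sigma=\frac12+\frac z4-\frac{z^3}{48}+\cdots,\quad
\omega=\frac14-\frac{z^2}{16}+\frac{z^4}{96}+\cdots,
\]
where the omitted terms have degree at least five. Replacing $t$ by $z$ leaves $T^k_x$ unchanged and multiplies $\delta_x$ by $\lambda^2$.

For $k=2$ and $N=4$, the limits of $1,\sigma,z\sigma$ are independent. Their annihilator takes the values $(0,1,-2,12)$ on $1,z,z^2,z^3$. For $k=3$ and $N=5$, the limits of $1,\varphi,\sigma,z\sigma$ are independent. Their annihilator takes the values $(0,1,-6,12,-48)$ on $1,z,\dots,z^4$. The limiting Hessians are, respectively,
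\[
\begin{pmatrix}1/8&-1/2\\-1/2&-1/2\end{pmatrix}\quad\text{and}\quad
\begin{pmatrix}-1/8&-1/2\\-1/2&3/2\end{pmatrix},
\]
with determinants $-5/16$ and $-7/16$. Hence (b) holds for small $\lambda$.

\emph{Part (c).} Choose $x_2,\dots,x_n$ satisfying (b), with $k=2$, at the $2n$ times $t_4,\dots,t_N$. Let $x_1=(e^{\lambda t_1},\lambda)$. By $(*)$, the annihilator converges to a plane $W$ on which $a_1=a_2=0$. The vectors of $W$ with $a_3=0$ form the annihilator line for the times $t_4,\dots,t_N$. The form $\delta_{x_2}$ does not vanish on this line.

Put $s_j=t_j-t_1$ and $\varsigma_j=\sigma_{x_1}(t_j)$. Let $a$ be an element of the annihilator converging to a vector of $W$, and put $\beta_j=a_j\varsigma_j/\varsigma_3$. Then $\beta_3=a_3$, $\beta_j\to0$ for $j\ge4$, and $\sum\beta_j=\sum\beta_js_j=0$. Therefore
\[
\beta_2\to-a_3s_3/s_2,\qquad \beta_1\to a_3(s_3-s_2)/s_2.
\]
Replacing $t$ by $t-t_1$ does not change $\delta_{x_1}$. Since $\varsigma_1=1/2$ and the other $\varsigma_j$ tend to zero, the resulting Hessian divided by $\varsigma_3$ is
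\[
\sum_j\beta_j(1-\varsigma_j)\begin{pmatrix}1&s_j\\s_j&s_j^2\end{pmatrix}
\longrightarrow a_3(s_3-s_2)\begin{pmatrix}-1/(2s_2)&0\\0&s_3\end{pmatrix}.
\]
In a convergent basis of the annihilator, $\delta_{x_1}/\varsigma_3^2$ thus tends to a nonzero multiple of $a_3^2$. This form has nonzero resultant with $\delta_{x_2}$ on $W$, so the same is true of $\delta_{x_1}$ for large $\lambda$.
\end{proof}

\subsubsection{Competing models}

We treat two settings. In the \emph{real setting}, $\theta=(p,x)$ has dimension $d=3n$. In the \emph{integer setting}, $p\in\N^n$ is fixed, $\theta=x$ has dimension $d=2n$, and only integer exponents are allowed. A \emph{competitor} of $\theta$ is a different model, with at most $n$ gates, that gives the same point of $Y$.

\begin{lemma}\label{lem:branch}
Fix $d+1$ times. There are countably many analytic maps $\psi$, each defined on an open ball, with the following properties. Each $\psi(\theta)$ is an $n$-gate competitor of $\theta$, and $D\psi$ is invertible. For almost every $\theta$, every competitor of $\theta$ is one of the $\psi(\theta)$. In the integer setting, each $\psi$ has a fixed exponent vector.
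\end{lemma}

\begin{proof}
The possible competitors form countably many families of dimension at most $d=\dim Y$, indexed by the number of gates or by the integer exponent vector. By Sard's theorem, the critical values of $\Phi$ on these families form a null set. This set includes the entire image of each family with fewer than $n$ gates. By Lemma~\ref{lem:generic}(a), almost every $\theta$ is regular, so the preimage of this null set is null.

For almost every $\theta$, then, both $\theta$ and all its competitors are regular $n$-gate models. Being different is an open condition. By the inverse function theorem, the set of such regular pairs is locally the graph of an analytic diffeomorphism. Countably many of these graphs cover it.
\end{proof}

Let $F_\psi(\theta,t)$ be the difference between $\log|I(t)|$ for $\theta$ and for $\psi(\theta)$, normalized to vanish at the $d+1$ given times. It is analytic. Now add further sampling times. If for each $\psi$ some added time $t$ has $F_\psi(\cdot,t)\not\equiv0$, then almost every $\theta$ is identified. So if identifiability fails on a set that is not null, there is a \emph{persistent} map $\psi$: one for which $\Phi\circ\psi=\Phi$ on the whole ball, for the enlarged set of times. Since $D\psi$ is invertible, $D\Phi$ then has the same image at $\theta$ and at $\psi(\theta)$.

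\subsubsection{Real exponents}

\begin{theorem}\label{th:real}
Consider the class of models with at most $n$ gates and positive real exponents.
\begin{enumerate}
\item[(i)] Any $3n+2$ distinct times identify the model $(p,x)$ for almost every $(p,x)\in(0,\infty)^n\times X^n$.
\item[(ii)] If $n\ge2$, then for any set of at most $3n+1$ times there is a nonempty open set of $n$-gate models that these times do not identify.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Otherwise there is a persistent map $\psi(\theta)=(q,y)$. Shrink its domain so that Lemma~\ref{lem:generic}(b) holds with $k=3$, and choose the annihilator $a$ analytically in $\theta$. It annihilates every $T^3_{x_i}$, and hence every $T^3_{y_l}$.

Let a dot denote differentiation in an arbitrary direction $\dot\theta$. Differentiating $a(\varphi_{x_i})=a(\varphi_{y_l})=0$, and using that $a$ annihilates $T^2_{x_i}$ and $T^2_{y_l}$, gives
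\[
\dot a(\varphi_{x_i})=\dot a(\varphi_{y_l})=0.
\]
Differentiating $a(\sigma_{x_i})=a(t\sigma_{x_i})=0$ gives, in the coordinates $(\log|c|,-\lambda)$,
\[
\bigl(\dot a(\sigma_{x_i}),\dot a(t\sigma_{x_i})\bigr)^{\mathsf T}=-H_{x_i}(a)\,\dot x_i.
\]
The Hessians are invertible and the $\dot x_i$ are arbitrary. So $a$ and the possible $\dot a$ span a subspace of $Y^*$ of dimension at least $2n+1$. As $\dim Y=3n+1$, its annihilator has dimension at most $n$. That annihilator contains the independent vectors $\varphi_{x_i}$, so it equals their span $S$. It also contains each $\varphi_{y_l}$, and therefore
\[
\varphi_{y_l}=\sum_i\alpha_{li}\varphi_{x_i}
\]
with analytic coefficients $\alpha_{li}$.

Differentiating this identity with respect to $x_i$ shows that $T^2_{x_i}\subset T^2_{y_l}+S$ whenever $\alpha_{li}\ne0$. Modulo $S$, the planes $T^2_{x_i}$ are independent, while $T^2_{y_l}$ has dimension at most two. Thus at most one $\alpha_{li}$ is nonzero for each $l$. By Lemma~\ref{lem:two}(a), $y_l$ is one of the $x_i$. The $y_l$ are distinct, so they are a reordering of the $x_i$. Independence of the $\varphi_{x_i}$ then shows that the exponents agree. This contradicts the fact that $\psi(\theta)$ is different from $\theta$.

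(ii) We may assume that there are exactly $3n+1$ times. The seven functions
\[
1,\qquad \log(1\pm e^z),\qquad \frac{\pm e^z}{1\pm e^z},\qquad \frac{\pm ze^z}{1\pm e^z}
\]
are linearly independent on $z<0$. Indeed, a linear relation extends to $\operatorname{Re}z<0$. The poles at $0$ and $2\pi i$ eliminate the two fractions with minus signs, and the poles at $\pm\pi i$ eliminate the other two. The logarithmic singularities at $0$ and $\pi i$ then eliminate the logarithms.

Since the functions are analytic, their Wronskian is nonzero at some $z_0<0$. Put $\gamma=e^{z_0}$ and $z=z_0-\lambda t$. For small $\lambda$, the matrix of their values at the last seven sampling times is invertible. In other words, the gates $(\gamma,\lambda)$ and $(-\gamma,\lambda)$ form a regular model for those times.

With $u=\gamma e^{-\lambda t}$, the two sides of
\[
(1+u)^2(1-u)=(1+u)(1-u^2)
\]
are different two-gate models with the same trace. Multiply both by the same $n-2$ fast gates, chosen successively by $(*)$ so that the left side is regular for all $3n+1$ times. Call the resulting left and right sides $\theta'$ and $\theta$. Then $\Phi(\theta)=\Phi(\theta')$, and $\Phi$ maps each neighborhood of $\theta'$ onto a neighborhood of this value. Every model near $\theta$ therefore has a competitor near $\theta'$.
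\end{proof}

The restriction in (ii) is necessary: by Lemma~\ref{lem:two}(a), four times identify every model when $n=1$. For $n\ge2$, the proof shows that the exceptional identity \eqref{eq:double} produces a whole open set of ambiguous models when there are too few samples.

\subsubsection{Integer exponents}

Integer exponents form a null set in Theorem~\ref{th:real}, so they need their own argument. They also require fewer samples.

\begin{theorem}\label{th:int}
Consider the class of models with at most $n$ gates and positive integer exponents.
\begin{enumerate}
\item[(i)] For every $p\in\N^n$, any $2n+3$ distinct times identify $(p,x)$ for almost every $x\in X^n$.
\item[(ii)] Given any $2n+1$ distinct times, there is a countable set $Z$ such that adding any time $t\notin Z$ identifies $(p,x)$ for every $p\in\N^n$ and almost every $x$.
\item[(iii)] Let $p,q\in\N^n$ not be reorderings of one another. For any set of at most $2n+1$ times, there is a nonempty open set of $x$ for which $(p,x)$ has the same samples as a model with exponents $q$.
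\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Phi_p(x)=\sum_ip_i\varphi_{x_i}$.

(i) The case $n=1$ follows from Lemma~\ref{lem:two}(a). Let $n\ge2$, so that $N\ge7$, and suppose there is a persistent map $y=\psi(x)$ with $\Phi_p=\Phi_q\circ\psi$. Shrink its domain so that Lemma~\ref{lem:generic}(c) holds. At each point we have two decompositions of the same space,
\[
T=\bigoplus_iT^2_{x_i}=\bigoplus_lT^2_{y_l}.
\]
For $a\in Y^*$ annihilating $T$, define a symmetric bilinear form on $T$ by
\[
Q_a(D\Phi_p\,\xi,\,D\Phi_p\,\eta)=a\bigl(D^2\Phi_p(\xi,\eta)\bigr).
\]
Using $\Phi_q$ in place of $\Phi_p$ gives the same form, because the term containing $D^2\psi$ in the chain rule lies in $T$. Neither map has mixed second derivatives between different gates. Both decompositions are therefore orthogonal for every $Q_a$.

Choose a basis $a,b$ of the annihilator with $\delta_{x_i}(a)\ne0$ for all $i$. Then $Q_a$ is nondegenerate, and the operator $L=Q_a^{-1}Q_b$ preserves every $T^2_{x_i}$ and every $T^2_{y_l}$. Its characteristic polynomial on $T^2_{x_i}$ is a multiple of $s\mapsto\delta_{x_i}(b-sa)$. By Lemma~\ref{lem:generic}(c), these polynomials are pairwise coprime. The projections onto the $T^2_{x_i}$ are thus polynomials in $L$, and so they preserve $T^2_{y_l}$. It follows that $T^2_{y_l}$ meets some $T^2_{x_i}$ nontrivially, and Lemma~\ref{lem:two}(b) gives $y_l=x_i$.

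Hence $y$ is a reordering of $x$, and by continuity the reordering is locally constant. After relabeling, $\sum_i(p_i-q_i)\varphi_{x_i}=0$ in $Y$ on an open set. Differentiating with respect to $x_i$ gives $p_i=q_i$, a contradiction.

(ii) For each $p$ and each map $\psi$ of Lemma~\ref{lem:branch}, choose a point $x$ of its domain with no two related gates. By Theorem~\ref{th:trace}(iii), the analytic function $F_\psi(x,\cdot)$ is not identically zero, so it has countably many zeros. Let $Z$ be the union of these zero sets. For $t\notin Z$, no $F_\psi(\cdot,t)$ vanishes identically, as required.

(iii) Take $N=2n+1$. We show by induction, for all $p,q\in\N^n$, that there are models $(p,x)$ and $(q,y)$ with $\Phi_p(x)=\Phi_q(y)$ and $D\Phi_q(y)$ invertible. The claim then follows from the inverse function theorem. The case $n=0$ is empty.

Suppose $x',y'_0$ have been found for the exponent vectors $p'=(p_2,\dots,p_n)$ and $q'=(q_2,\dots,q_n)$ at the times $t_3,\dots,t_N$. Represent elements of $Y$ by vectors with last coordinate zero, and let $\Delta(y')=\Phi_{q'}(y')-\Phi_{p'}(x')$, evaluated at all $N$ times. The map
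\begin{equation}\label{eq:limit}
(\eta_1,\eta_2,y')\longmapsto\Delta(y')+\eta_1e_1+\eta_2e_2
\end{equation}
has a nondegenerate zero at some point $(\eta^0,y'_0)$.

Gates with $c>0$ can be given the coordinates $w_1=\varphi(t_1)>w_2=\varphi(t_2)>0$. With $u_j=ce^{-\lambda t_j}$, we have $u_1=e^{w_1}-1$, $u_2=e^{w_2}-1$, and
\[
u_j=u_2\,(u_2/u_1)^{(t_j-t_2)/(t_2-t_1)}.
\]
Let $w_1\to\infty$ while $w_2$ stays in a compact subset of $(0,\infty)$. Then for $j\ge3$ the value $\varphi(t_j)$ and its first derivatives in $(w_1,w_2)$ tend to zero.

Fix $K>|\eta^0_2|+1$. Add the gate with coordinates $(R,K)/p_1$ to $x'$, and the gate with coordinates $(R+\eta_1,K+\eta_2)/q_1$ to $y'$. As $R\to\infty$, the difference $\Phi_q-\Phi_p$ converges in $C^1$ to the map \eqref{eq:limit} near $(\eta^0,y_0')$. It therefore has a nondegenerate zero for large $R$. The new gates are then faster than the old ones, so the gates within each model are distinct. This completes the induction.
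\end{proof}

Parts (i) and (ii) apply in particular when the exponents are known. They therefore give the time-constant theorem of \cite{WE} from finitely many samples.

\subsection{Consideration of initial conditions: reversing the step}

A second set of initial conditions can expose the ambiguities of Theorem~\ref{th:trace}. Suppose we record the step $V_0\to V_1$ and the step $V_1\to V_0$, each starting from equilibrium. Assume $V_0,V_1\ne E$ and that all steady states are positive. Put
\[
r_i=\frac{m_{i,\infty}(V_0)}{m_{i,\infty}(V_1)},\qquad P(r)=\sum_{i:\,r_i=r}p_i\quad(r\ne1).
\]
Then $c_i=r_i-1$ in the first step and $c_i=1/r_i-1$ in the second. As before, we drop gates with $r_i=1$ and merge gates that are equal in both steps.

\begin{theorem}\label{th:reverse}
For all positive real exponents and all such parameter values, the two complete traces determine $P$ among models with any number of gates. Suppose in addition that, for all $i\ne j$,
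\[
r_i\ne r_j,\qquad r_i+r_j\ne2,\qquad 1/r_i+1/r_j\ne2.
\]
Then the traces determine $n$ and, up to order, all the quadruples $(p_i,r_i,\tau_i(V_0),\tau_i(V_1))$.
\end{theorem}

\begin{proof}
Suppose two models give the same traces but $P-P'\not\equiv0$. By Theorem~\ref{th:trace}(ii), applied to the first step,
\[
P-P'=\sum_{0<\gamma<1}w(\gamma)\bigl(\mathbf 1_{1+\gamma}+\mathbf 1_{1-\gamma}-\mathbf 1_{1-\gamma^2}\bigr),
\]
where $w$ has finite support and $\mathbf 1_r$ is the indicator of the point $r$. Let $\gamma$ be the largest point of the support of $w$. The largest and smallest points of the support of $P-P'$ are then $r_+=1+\gamma$ and $r_-=1-\gamma$, so $r_+r_-<1$. The same argument for the reverse step, in which every ratio is inverted, gives $1/(r_+r_-)<1$. This is a contradiction, so $P=P'$.

Under the additional conditions, a model with this function $P$ has no mirror pair in either step. Theorem~\ref{th:trace}(i) then determines the gates and exponents of each step. Since the $r_i$ are distinct, the two lists can be matched in only one way.
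\end{proof}

\subsection{Applications}

\subsubsection{Sampling a sodium-type current}

For a current of the form $m^3h$ and almost all kinetics, seven samples at any times determine both time constants, both initial-to-steady-state ratios, and the exponents $3$ and $1$. The comparison here is with all models having at most two gates and integer exponents. Six samples suffice for all but countably many choices of the sixth time. With five samples, an open set of $m^3h$ models can be fitted exactly by $m^2h$ models, wherever the samples are placed.

\subsubsection{Models with identical traces}

The words ``almost all'' cannot be removed. With $u=\frac12e^{-t}$, the identity $(1+u)^3(1-u)=(1+u)^2(1-u^2)$ gives an $m^3h$ current and an $m^2h$ current that agree at all times. Likewise,
\[
\bigl(1-\tfrac14e^{-t}\bigr)^4=\bigl(1-\tfrac12e^{-t/2}\bigr)^4\bigl(1+\tfrac12e^{-t/2}\bigr)^4,
\]
so a potassium-type current with one gate can be reproduced by an activating and an inactivating gate, each twice as slow. In both examples the functions $P$ differ, so by Theorem~\ref{th:reverse} the reverse step distinguishes the two models.

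\section{Conclusions}

We have shown that the exponents of a generalized HH current are generically identifiable for every number of gates, and that one algebraic identity accounts for all failures of uniqueness from a complete trace. Generic identifiability needs very little of that trace. With real exponents and $n\ge2$, it holds from a set of times exactly when the set has at least $3n+2$ elements. With integer exponents the minimum is $2n+2$, and one more sample removes any condition on the times.

We have not determined whether, for $n\ge2$, some exceptional set of $2n+2$ distinct times actually fails in the integer setting. Our results also concern exact data from a single isolated current. Although the spacing of the samples does not affect the thresholds for real exponents, it will affect sensitivity to noise. Choosing the times to minimize that sensitivity is a natural next problem.

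\begin{thebibliography}{99}
\bibitem{HH} A. L. Hodgkin and A. F. Huxley, ``A quantitative description of membrane current and its application to conduction and excitation in nerve,'' \emph{J. Physiol.}, vol. 117, pp. 500--544, 1952.
\bibitem{Willms} A. R. Willms, D. J. Baro, R. M. Harris-Warrick, and J. Guckenheimer, ``An improved parameter estimation method for Hodgkin-Huxley models,'' \emph{J. Comput. Neurosci.}, vol. 6, pp. 145--168, 1999.
\bibitem{WE} O. J. Walch and M. C. Eisenberg, ``Parameter identifiability and identifiable combinations in generalized Hodgkin-Huxley models,'' \emph{Neurocomputing}, vol. 199, pp. 137--143, 2016. Theorem numbers refer to arXiv:1511.05227.
\bibitem{Cs} D. Csercsik, K. M. Hangos, and G. Szederk\'enyi, ``Identifiability analysis and parameter estimation of a single Hodgkin-Huxley type voltage dependent ion channel under voltage step measurement conditions,'' \emph{Neurocomputing}, vol. 77, pp. 178--188, 2012.
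\bibitem{Suss} H. J. Sussmann, ``Uniqueness of the weights for minimal feedforward nets with a given input-output map,'' \emph{Neural Networks}, vol. 5, pp. 589--593, 1992.
\bibitem{Ritt} J. F. Ritt, ``A factorization theory for functions $\sum a_ie^{\alpha_ix}$,'' \emph{Trans. Amer. Math. Soc.}, vol. 29, pp. 584--596, 1927.
\bibitem{Sontag} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol. 12, pp. 553--583, 2002.
\bibitem{Alberti} G. S. Alberti, D. Poletti, S. Sanna, and M. Santacesaria, ``Analytic inverse problems with finitely many random measurements,'' arXiv:2608.14324, 2026.
\bibitem{Grohs} P. Grohs and M. Tr\"odler, ``Full rank and stable sampling of $\tanh$ networks,'' arXiv:2611.25867, 2026.
\bibitem{GGU} F. Gesmundo, A. Grosdos, and A. Uschmajew, ``Identifiability through special linear measurements,'' arXiv:2505.24328, 2025.
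\bibitem{Pre} ``When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined?,'' arXiv:2612.47474.
\bibitem{XX} Y. Xia and Z. Xu, ``Finite samples for shallow neural networks,'' arXiv:2503.12744, 2025.
\bibitem{CC} L. Chiantini and C. Ciliberto, ``Weakly defective varieties,'' \emph{Trans. Amer. Math. Soc.}, vol. 354, pp. 151--178, 2002.
\bibitem{Draisma} J. Draisma, ``A tropical approach to secant dimensions,'' \emph{J. Pure Appl. Algebra}, vol. 212, pp. 349--363, 2008.
\bibitem{LRA} S. E. Leurgans, R. T. Ross, and R. B. Abel, ``A decomposition for three-way arrays,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 14, pp. 1064--1083, 1993.
\bibitem{PS} G. P\'olya and G. Szeg\H{o}, \emph{Problems and Theorems in Analysis II}. Springer, 1976.
\end{thebibliography}

\end{document}
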